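# A sharp viscosity-matching condition for hybrid adjoint methods for nonconvex conservation laws

Claude

*Autonomous unpublished manuscript*

**Abstract** Hybrid methods for the optimal control of scalar conservation laws solve the state equation and its adjoint by different schemes. We show that their convergence theory does not extend beyond convex or concave fluxes. For every smooth flux that is neither, we construct an initial state with one jump at which the smoothed tracking functional is differentiable. We then regularize the state equation with viscosity $\varepsilon$ and the adjoint equation with viscosity $\nu$, and determine all limits of the adjoint. Unless the terminal datum is constant on the wave emitted by the shock, the gradient is recovered if and only if $\nu/\varepsilon=1+o(1/|\log\varepsilon|)$. For an explicit cubic example, we also prove that the first-order Eulerian–Lagrangian scheme of Chertock, Herty and Kurganov converges to a wrong limit. Depending on the target, it returns zero at a nonstationary point or an update that increases the cost.

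**Keywords** Optimal control · Nonconvex conservation laws · Adjoint equation · Numerical viscosity

## 1 Introduction

We study the computation of gradients for the tracking problem

$$\min_{u_0}J(u_0),\qquad J(u_0)=\frac12\int_D\big(\phi*(u(\cdot,T)-u_d)\big)^2dx,\tag{1.1a}$$

where $u$ is the entropy solution of

$$u_t+f(u)_x=0,\qquad u(x,0)=u_0(x),\qquad x\in\mathbb R.\tag{1.1b}$$

Here $D$ is a bounded interval, $u_d\in L^\infty$, and $\phi\ge0$ is a fixed even mollifier with compact support.

Chertock, Herty and Kurganov [4] combine a finite-volume scheme for (1.1b) with a much less dissipative method of characteristics for the adjoint equation. For a first-order version, they prove convergence to $\nabla J$ when $f''\ge c>0$ and $(u_0)_x\le K$ [4, Theorem 5.2]. They point out that general fluxes and several space dimensions are not covered.

Their proof uses reversible solutions [2] and the approximation theory of [12,20]. That theory requires a one-sided Lipschitz condition (OSLC), but no relation between the forward and backward viscosities. Later work treats discontinuous terminal data [11,18] and boundary controls [19], again for convex fluxes. In several dimensions, sensitivity calculi for piecewise smooth solutions are given in [7,15]. We know of no earlier result that determines the limit of a hybrid adjoint method for a nonconvex flux.

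In this paper, we isolate the role of the two viscosities by considering

$$u^\varepsilon_t+f(u^\varepsilon)_x=\varepsilon u^\varepsilon_{xx},\qquad p_t+f'(u^\varepsilon)p_x+\nu p_{xx}=0,\qquad \varepsilon,\nu\to0.\tag{1.2}$$

The choice $\nu=0$ is the method of characteristics, and $\nu=\varepsilon$ is the exact adjoint used, for instance, in [9]. For each smooth flux that is neither convex nor concave, we construct a datum with $(u_0)_x\le K$ whose shock emits characteristics. We prove that the limit of $p(\cdot,0)$ is determined by the limit $\theta\in[0,\infty]$ of

$$\theta_\varepsilon=\varepsilon^{\frac23\left(\frac\varepsilon\nu-1\right)}\qquad(\theta_\varepsilon:=0\ \text{ if }\nu=0).\tag{1.3}$$

The computed sensitivity leaves the shock at $\theta$ times the correct rate (Theorem 5.1). Thus $\nu=0.99\,\varepsilon$ suppresses the emission entirely, while $\nu=1.01\,\varepsilon$ makes it instantaneous. For a cubic flux, we show that the fully discrete scheme of [4] selects $\theta=0$ (Theorem 4.1). Unlike the difficulties treated in [11,18], this failure occurs with smooth terminal data.

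Shocks that emit characteristics [6] and the algebraic tails of their viscous profiles [17] are classical. Limits that depend on a ratio of diffusivities are known for passive scalars in the Kraichnan model [8], and transport by Burgers flows at general Prandtl number is studied in [10]. The threshold (1.3) and the discrete counterexample appear to be new.

Section 2 constructs the solution and computes the gradient. Section 3 describes the approximations, and Sect. 4 contains the examples. The threshold is proved in Sect. 5.

## 2 The adjoint equation

The formal adjoint problem is

$$p_t+f'(u)p_x=0,\qquad p(\cdot,T)=p_T:=\phi*\big(1_D\,\phi*(u(\cdot,T)-u_d)\big)\in C_c^\infty(\mathbb R).\tag{2.1}$$

Let $f\in C^\infty(\mathbb R)$, and let $\ell_b$ be its tangent line at $b$. We assume that there are a compact interval $I$ and a smooth function $\beta:I\to(-\infty,\min I)$ with the following properties.

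**(A1)** For $a\in I$ and $b=\beta(a)$, we have $f''(b)<0$, $f<\ell_b$ on $(b,a)$, and $f(a)=\ell_b(a)$.

**(A2)** There is $\sigma_*$ with $\max_{\beta(I)}f'<\sigma_*<\min_If'$.

**Lemma 2.1** *If $f''$ takes both signs, then (A1) and (A2) hold for $f$ or for $-f$. The second case reduces to the first by $x\mapsto-x$.*

*Proof* We may assume that $f''(v_1)<0<f''(v_2)$ with $v_1<v_2$. The tangent at $\sup\{v<v_2:f''(v)<0\}$ lies strictly below $f$ at $v_2$. Hence there is an open interval of points $b<v_2$ with $f''(b)<0$ and $\ell_b(v_2)<f(v_2)$.

Over this interval, $\{(a,b):a>b,\ f(a)=\ell_b(a)\}$ is a smooth curve, because $\partial_b\ell_b(a)=f''(b)(a-b)\ne0$. By Sard's theorem, some $\ell_b$ meets the graph of $f$ only transversally to the right of $b$. Apply the implicit function theorem at the first intersection and take $I$ small. The inequality $f<\ell_b$ persists because $(\ell_b(v)-f(v))/((v-b)^2(a-v))$ extends to a positive continuous function on $[b,a]$. ∎

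Set $Q(v;a)=\ell_{\beta(a)}(v)-f(v)$ for $\beta(a)\le v\le a$, and $Q(v;a)=0$ for $v\le\beta(a)$. Then

$$Q(v;a)\asymp(v-\beta(a))_+^2(a-v),\qquad \beta'(a)=\frac{f'(a)-f'(\beta(a))}{f''(\beta(a))(a-\beta(a))}<0.\tag{2.2}$$

Choose $a_0$ and $\alpha>0$ with $[a_0-\alpha,a_0+\alpha]\subset\operatorname{int}I$. Let $w$ solve (1.1b) with datum $w_0=a_0+\alpha\tanh x$, and fix $T>0$ smaller than its first breaking time. Our control is

$$u_0(x)=w_0(x)\quad(x<0),\qquad u_0(x)=b_0:=\beta(a_0)\quad(x>0).\tag{2.3}$$

Define the curve $\Gamma=\{x=y(t)\}$ by

$$y(0)=0,\qquad y'=s:=f'(b),\qquad b(t):=\beta(a(t)),\qquad a(t):=w(y(t),t).$$

Since $a'=-(f'(a)-s)w_x<0$, we have $b'>0$ and $s'<0$. The forward tangents $x=y(\tau)+s(\tau)(t-\tau)$, $t\ge\tau$, therefore fill the *fan* $y(t)\le x\le s(0)t$ without crossing.

Put $u=w$ to the left of $\Gamma$, $u=b(\tau)$ on the tangent issued at time $\tau$, and $u=b_0$ for $x\ge s(0)t$. By (A1), the Rankine–Hugoniot and Oleinik chord conditions hold on $\Gamma$. Hence $u$ is the entropy solution.

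The characteristics starting in an interval $[x_*,0)$ reach $\Gamma$ at times $t_x\in(0,T]$. We write

$$\xi(\tau)=y(\tau)+s(\tau)(T-\tau),\qquad g(\tau)=p_T(\xi(\tau)),\qquad \omega=\frac{b'}{a-b}>0.$$

For $0\le\theta<\infty$, let $P^\theta$ solve

$$(P^\theta)'=\theta\,\omega\,(P^\theta-g),\qquad P^\theta(T)=g(T),\tag{2.4}$$

and put $P^\infty=g$. Each of these interior conditions on $\Gamma$ gives a candidate for the gradient:

$$p^\theta(x)=\begin{cases}P^\theta(t_x),&x\in[x_*,0),\\ p_T\big(x+Tf'(u_0(x))\big),&x\notin[x_*,0].\end{cases}\tag{2.5}$$

**Proposition 2.2** *For every $\hat u\in L^1\cap L^\infty$,*

$$\frac d{d\sigma}J(u_0+\sigma\hat u)\Big|_{\sigma=0}=\int p^1\hat u\,dx.$$

*If $p_T$ is not constant on $[y(T),s(0)T]$, then $p^\theta\ne p^1$ in $L^1$ for every $\theta\ne1$.*

*Proof* Let $u^\sigma$ be the perturbed solution. By $L^1$ contraction,

$$J(u_0+\sigma\hat u)-J(u_0)=\int p_T\,(u^\sigma-u)(\cdot,T)\,dx+O(\sigma^2),$$

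and it suffices to treat $\hat u\in C_c^\infty(\mathbb R\setminus\{0\})$. For small $\sigma$, the part of $\hat u$ in $x>0$ propagates classically and does not meet the fan. We may thus assume that $\hat u$ is supported in $x<0$. The construction above then applies to $u^\sigma$.

We linearize the shock position as in [3], denoting $\sigma$-derivatives by dots. With $\Psi(x)=\int_{-\infty}^xp_T$,

$$\int p_T\,(u(\cdot,T)-b_0)\,dx=\int_{-\infty}^{y(T)}p_T\,(w(\cdot,T)-b(T))\,dx+\int_{b_0}^{b(T)}\Psi\big(y(\tau)+f'(v)(T-\tau)\big)dv,$$

where $\tau=b^{-1}(v)$. At fixed $v$, the argument of $\Psi$ is stationary in $\tau$. The derivative of the right-hand side is therefore

$$\int_{-\infty}^{y(T)}p_T\,\dot w(\cdot,T)\,dx+g(T)Y(T)+\int_0^T\omega gY\,dt,\qquad Y:=(a-b)\dot y.\tag{2.6}$$

By (2.2), $ds/da=(f'(a)-s)/(a-b)$. It follows that

$$Y'+\omega Y=j:=(f'(a)-s)\,\dot w(y(t),t),\qquad Y(0)=0.$$

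Hence $(P^1Y)'=P^1j-\omega gY$, and the last two terms of (2.6) sum to $\int_0^TP^1j\,dt$. The measure $\dot w\,dx$ is transported along characteristics, and $j\,dt$ is its flux into $\Gamma$. So (2.6) equals $\int p^1\hat u\,dx$.

Finally, if $P^\theta=P^1$ for some $\theta\ne1$, then (2.4) gives $P^1=g$ and then $g'=0$. ∎

## 3 Numerical methods

We call a function or sequence *unimodal* if it is first nondecreasing and then nonincreasing. In both methods below, the terminal datum computed from the forward approximation converges uniformly to $p_T$. By the maximum principle, we may replace it by $p_T$.

### 3.1 The viscous model

We solve (1.2) with the data (2.3) and (2.1). Then $p(x,t)=\mathbb E\,p_T(X_T)$, where

$$dX=f'(u^\varepsilon(X,t))\,dt+\sqrt{2\nu}\,dW,\qquad X_t=x.$$

We use two classical results. The first is Kuznetsov's estimate for $BV$ data [14]:

$$\sup_{t\le T}\|u^\varepsilon(\cdot,t)-u(\cdot,t)\|_{L^1}\le C\sqrt\varepsilon.\tag{3.1}$$

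The second is the Sturm property [1,16]: a bounded solution of $G_t+VG_x=\varepsilon G_{xx}$, with bounded $V$ and unimodal initial datum, remains unimodal. In particular, $u^\varepsilon(\cdot,t)$ is unimodal.

### 3.2 The Eulerian–Lagrangian scheme

Let $x_j=j\Delta x$, fix $\lambda=\Delta t/\Delta x$, and let $u_j^0$ be the cell averages of $u_0$. The forward scheme in [4, Theorem 5.2] is

$$u_j^{n+1}=u_j^n-\lambda\big(F^n_{j+\frac12}-F^n_{j-\frac12}\big),\qquad F^n_{j+\frac12}=\mathcal F(u_j^n,u_{j+1}^n),\tag{3.2}$$

where $\mathcal F(v,v')=\frac12(f(v)+f(v'))-\frac A2(v'-v)$. Suppose that $A\ge|f'|$ on $[b_0,a_0]$ and $\lambda A\le\frac14$. The scheme is then monotone, and it converges to $u$ in $L^1_{\rm loc}$, uniformly in time [5].

With $c_j=f'(u_j^n)$, the backward scheme [4, (5.21), (5.22)] reads

$$p_j^n=\pi_j^+p_{j+1}^{n+1}+\pi_j^-p_{j-1}^{n+1}+(1-\pi_j^+-\pi_j^-)p_j^{n+1},\tag{3.3}$$

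$$\pi_j^+=\frac{\lambda(c_j)_+}{1-\lambda(c_{j+1}-c_j)_+},\qquad \pi_j^-=\frac{\lambda(-c_j)_+}{1-\lambda(c_j-c_{j-1})_+}.$$

Again $p_j^0=\mathbb E\,p_T(X_T)$, where $X$ is now the chain that starts at $x_j$ and jumps by $\pm\Delta x$ with probabilities $\pi^\pm$.

**Lemma 3.1** *Consider either method, and suppose that the forward approximations are unimodal at every time. For $x\neq0$, the laws of the paths starting from $(x,0)$ are tight. Every limit law is concentrated on the following curves.*

- *If $x\notin[x_*,0]$, the path is the characteristic from $x$.*
- *If $x\in[x_*,0)$, the path follows the characteristic until $t_x$, then $\Gamma$ until an exit time $\tau\in[t_x,T]$, and then the tangent. In particular, $X_T=\xi(\tau)$.*

*Proof* The function $u(\cdot,t)$ increases strictly up to $y(t)$ and drops there. Convergence in $L^1_{\rm loc}$ thus forces the modes of the approximations to converge to $y(t)$, uniformly in $t$. Monotonicity on both sides of the mode gives locally uniform convergence off $\Gamma$.

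Consequently, the drift of $X$ is bounded and converges to $f'(u)$ locally uniformly off $\Gamma$. The martingale part has variance $O(\nu)$ or $O(\Delta x)$. This proves tightness and shows that limit paths are Lipschitz curves that follow characteristics off $\Gamma$. The only characteristics leaving $\Gamma$ are its tangents, and they never return. ∎

## 4 Examples

### 4.1 The one-dimensional case

**Example 1: A cubic flux**

Take

$$f(u)=u^3-3u,\qquad \beta(a)=-a/2,\qquad I=[2.04,2.16],\qquad a_0=2.1,\qquad \alpha=0.05.\tag{4.1}$$

Any $T>0$ is allowed. We have $b_0=-1.05$ and $\max_{[b_0,a_0]}|f'|=10.23$. Let $10.23\le A\le18$ and $\lambda A\le\frac14$. The shock moves to the right, whereas $f'\le0$ on $[-1,1]$. We show that the cells with values in $[-1,1]$ form a barrier that the chain cannot cross.

Consider first a three-point linear recursion $G\mapsto G'$ with off-diagonal coefficients in $[0,\frac14]$ and diagonal coefficients at least $\frac12$. It preserves the property that $\{j:G_j>0\}$ is an initial segment of $\mathbb Z$. Indeed, if $i$ is the last positive index, only the signs at $i$ and $i+1$ can change, and

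$$G_i'\ge\tfrac12G_i+\tfrac14G_{i+1}\ge\tfrac14G_i+\tfrac12G_{i+1}\ge G'_{i+1}.$$

By (3.2) and the mean value theorem, the differences $u^n_{j+1}-u^n_j$ satisfy such a recursion. Hence $u^n$ is unimodal. The fluxes $F^n_{j+1/2}$ also satisfy such a recursion, with coefficients that sum to one. Up to $O(\Delta x)$, their initial values are as follows.

| $j$ | $F^0_{j+1/2}$ |
|---|---|
| $j\le-2$ | between $2.465$ and $2.961$ |
| $j=-1$ | $0.765\ldots+0.7875A$ |
| $j=0$ | $0.281\ldots+0.7875A$ |
| $j\ge1$ | $1.992\ldots$ |

We apply the maximum principle to $F$, and the sign property to $F-K$ for each $K<2.45$. For small $\Delta x$, this gives

$$F^n_{j+\frac12}<A,\qquad \min\big(F^n_{j+\frac12},2.45\big)\ \text{is nonincreasing in }j.\tag{4.2}$$

Two facts follow.

(i) *If $u_j^n>1$, then $u^n_{j+1}>-1$.* Otherwise $F^n_{j+1/2}\ge\mathcal F(1,-1)=A$.

(ii) *If $u_j^n\ge-1$, then $u_j^{n+1}\ge-1$.* This is clear when $F^n_{j-1/2}\ge F^n_{j+1/2}$. Otherwise (4.2) gives $F^n_{j-1/2}\ge2.45$, and monotonicity yields

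$$u_j^{n+1}\ge-1-\lambda\big(\mathcal F(-1,b_0)-2.45\big)\ge-1,$$

because $\mathcal F(-1,b_0)<1.997+0.025A<2.45$.

Start the chain at a negative index. We claim that, at every step, all cells at or to the left of its position have values at least $-1$. The chain can move right from such a cell only if its value exceeds $1$, so the claim follows by induction from (i) and (ii).

On the other hand, $u(x,T)<-1.025$ for $x>y(T)$. Convergence in $L^1_{\rm loc}$ gives $X_T\le y(T)+o(1)$. Thus $\tau=T$ in Lemma 3.1, which proves the convergence statement of the following theorem.

**Theorem 4.1** *Let $f$ and $u_0$ be given by (4.1) and (2.3). Let $10.23\le A\le18$ and $\lambda A\le\frac14$. As $\Delta x\to0$, the piecewise constant adjoint computed by (3.2), (3.3) converges at $t=0$ to $p^0$, for every $x\ne0$ and in $L^r$ for $1\le r<\infty$.*

*Suppose also that $D$ contains a neighborhood of $[y(T),s(0)T]$ and that the support of $\phi$ is sufficiently small. Then each of the following occurs for some target $u_d$:*

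(a) *$p^0\equiv0$, although $\nabla J(u_0)\not\equiv0$;*

(b) *$\int p^0\,\nabla J(u_0)\,dx<0$, so that $J(u_0-\sigma p^0)>J(u_0)$ for all small $\sigma>0$.*

*Proof of (a) and (b)* Take $u_d=u(\cdot,T)-\chi$ with $\chi$ supported well inside $D$, so that $p_T=\phi*\phi*\chi$.

For (a), choose a nonzero $\chi=\chi_1\ge0$ such that $p_T$ is supported in $(y(T),s(0)T)$. By (2.4) and (2.5), $p^0=0$, while $p^1$ is nonnegative and not identically zero on $(x_*,0)$.

For (b), take $\chi=\chi_1-\mu\chi_2$ with $(\phi*\phi*\chi_2)(y(T))=1$. Then $p^0=-\mu$ on $(x_*,0)$, and $\int p^0p^1dx=-c\mu+O(\mu^2)$ with $c>0$. Choose $\mu>0$ small. ∎

*Remark 4.1* In [4, (5.10)], $A$ is the largest characteristic speed on the grid. Raising $u_0$ to $2.1$ sufficiently far to the left makes this speed equal to $10.23$ at every step. By finite propagation, Theorem 4.1 is unaffected.

**Example 2: Characteristics with an arbitrary forward solver**

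Suppose that a method returns $p_T(X^\Delta(x))+o(1)$, where the map $X^\Delta$ does not depend on $p_T$. If it converges to $p^1$ for the terminal datum $p_T$, then it converges to $(p^1)^2$ for the datum $p_T^2$.

By (2.4), however, $P^1(t)$ is the mean of $g$ under a probability measure with full support in $[t,T]$. The correct value for $p_T^2$ exceeds $P^1(t)^2$ by the variance of $g$. If $g$ is not constant, the method is therefore wrong for at least one of the two data, however accurate the forward solver is.

### 4.2 The two-dimensional case

**Example 3: Planar waves**

Consider $u_t+f_1(u)_{x_1}+f_2(u)_{x_2}=0$ with the viscosities $\varepsilon\Delta u$ and $\nu\Delta p$. Let the controls and the target depend only on $n\cdot x$, where $|n|=1$, and measure the cost per unit transversal length. The problem reduces to (1.1), (1.2) with $f=n_1f_1+n_2f_2$.

Unless all the vectors $(f_1'',f_2'')(u)$ lie on one ray from the origin, some $n$ makes $f''$ change sign. Theorem 5.1 below then applies. This includes the uniformly convex pair $f_1=u^2/2$, $f_2=u^2/4+u^4/12$. The two-dimensional Burgers equation tested in [4] belongs to the exceptional class.

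## 5 A convergence analysis

We now study (1.2) under (A1) and (A2). Set

$$\delta=\varepsilon^{1/3},\qquad\kappa=\varepsilon/\nu,\qquad\eta=\kappa-1,\qquad\text{so that }\theta_\varepsilon=\delta^{2\eta}.$$

Throughout, $\varepsilon$ is small, and the constants $c,C>0$ do not depend on $\varepsilon$ or $\nu$.

### 5.1 The forward solution

**Position and height of the layer.** The function $u^\varepsilon(\cdot,t)$ tends to $a_0-\alpha$ at $-\infty$ and to $b_0$ at $+\infty$. By unimodality and the strong maximum principle, $u^\varepsilon_x<0$ wherever $u^\varepsilon<a_0-\alpha$ and $t>0$.

Put $u_*=\min I$, define $z(t)$ by $u^\varepsilon(z(t),t)=u_*$, and let $m(t)=\max_xu^\varepsilon(x,t)$. We claim that

$$|z-y|+|m-a|\le C\sqrt\varepsilon\quad\text{on }(0,T].\tag{5.1}$$

Between $y$ and $z$ we have $|u^\varepsilon-u|\ge c$, so (3.1) gives $|z-y|\le C_1\sqrt\varepsilon$. The difference $E=w-u^\varepsilon$ satisfies

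$$E_t+f'(u^\varepsilon)E_x-\varepsilon E_{xx}+O(1)E=O(\varepsilon),\qquad E(\cdot,0)\ge0.$$

Hence $E\ge-C\varepsilon$. Since the maximum of $u^\varepsilon$ lies to the left of $z$, we get $m\le a+C\sqrt\varepsilon$.

In the region $x\le y-C_1\sqrt\varepsilon$, we have $f'(u^\varepsilon)-s\ge c$ and $E(\cdot,0)=0$. Comparison gives

$$E\le Ce^{Ct}\big(\varepsilon+e^{c(x-y+C_1\sqrt\varepsilon)/\varepsilon}\big).$$

Evaluating at $x=y-(C_1+1)\sqrt\varepsilon$ completes the proof of (5.1).

**The state as independent variable.** On the decreasing part of $u^\varepsilon(\cdot,t)$, let $q(v,t)$ be the value of $-\varepsilon u_x^\varepsilon$ at the point where $u^\varepsilon=v$. Put $F=f+q$. This point moves with speed $F_v$, and

$$\varepsilon F_t=q^2F_{vv}.\tag{5.2}$$

**Lower bound.** For $\sigma\le\sigma_*$, the function $G=f(u^\varepsilon)-\sigma u^\varepsilon-\varepsilon u^\varepsilon_x$ solves $G_t+f'(u^\varepsilon)G_x=\varepsilon G_{xx}$. We claim that it is unimodal.

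Replace the jump in $u_0$ by the solution of $\varepsilon u'=f(u)-\sigma u-K$ that joins $a_0$ to $b_0$, with $K$ large. The initial value of $G$ is increasing on $x<0$, by (A2) and $|w_0''|\le2w_0'$. It equals $K$ on the inserted segment and a smaller constant afterwards. Apply the Sturm property and let $K\to\infty$, using $L^1$ contraction and interior parabolic regularity. This proves the claim.

Fix $t_0>0$ and let $t\ge t_0$. Take $\sigma=f'(\beta(m))$. By (A1), the value of $G$ at the level $\beta(m)$ is at least its value at a maximum point of $u^\varepsilon$. Unimodality gives the same lower bound between these two points, which is the first assertion in

$$q(v,t)\ge Q(v;m(t)),\qquad \min(F_v,\sigma_*)\ \text{is nonincreasing in }v.\tag{5.3}$$

In particular, $q$ is positive and smooth for $b_0<v<m$. The second assertion holds because $F-\sigma v$ is unimodal for every $\sigma\le\sigma_*$.

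**Upper bound.** Let $\bar F(v,t)$ be $C^1$ and piecewise $C^2$. Suppose that, for $b_0\le v\le m(t)$ and both one-sided values of $\bar F_{vv}$,

$$\bar q:=\bar F-f>0,\qquad\varepsilon\bar F_t>\bar q^2\bar F_{vv}.\tag{5.4}$$

Then the inequality $Z:=f(u^\varepsilon)-\varepsilon u^\varepsilon_x-\bar F(u^\varepsilon,t)<0$ persists in time. Indeed, $Z$ is negative at spatial infinity, and at a first contact point we would have

$$0\le Z_t+f'(u^\varepsilon)Z_x-\varepsilon Z_{xx}=-\bar F_t+\bar q^2\bar F_{vv}/\varepsilon<0.$$

Parabolic smoothing gives $\varepsilon|u_x^\varepsilon|\le C$ at $t=\varepsilon$. For large $K_0$, the function $\ell_{b_0}(v)+K_0(\varepsilon/t)^{1/2}(1+a_0^2+b_0^2-v^2)$ satisfies (5.4). Therefore

$$f(u^\varepsilon)-\varepsilon u_x^\varepsilon\le\ell_{b_0}(u^\varepsilon)+C(\varepsilon/t)^{1/2},\qquad t\ge\varepsilon.\tag{5.5}$$

For the second barrier, let $h_0=\min(\alpha,1)$ and $h(t)=K(\varepsilon/t)^{1/3}$. We work on $t\ge t_\varepsilon:=\varepsilon K^3/h_0^3$, where $h\le h_0$. Set

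$$\bar a=a+h,\qquad\bar b=\beta(\bar a),\qquad e=v-\bar b,\qquad\psi(\rho)=1+\frac\rho{1+|\rho|},$$

$$\bar q=Q(v;\bar a)-\gamma he_+^2+\gamma h^2\psi(e/h).$$

By (5.1), $\bar a-v\ge h/2$ for $v\le m$. By (2.2), we can fix $\gamma>0$ so small that the negative term is at most $Q/2$ in size. Moreover, $|h'|=h/(3t)$ and $|\bar b'|\le C/t$. We verify (5.4) in two cases, with constants independent of $K$.

- If $e<0$, then $\bar F_{vv}=f''+\gamma\psi''\le-c$ for small $\gamma$. Also $\psi'=\psi^2$ and $\psi\ge ch$. Thus
$$-\bar q^2\bar F_{vv}\ge ch^4\psi^2,\qquad|\bar F_t|\le Ch\psi^2/t.$$
- If $e>0$, then $-\bar F_{vv}=2\gamma h+2\gamma h^3/(h+e)^3$. We have $\bar q\ge c(h+e)^2$ on the lower half of $[\bar b,\bar a]$ and $\bar q\ge ch$ on the upper half. On both halves,
$$-\bar q^2\bar F_{vv}\ge ch^3(h+e),\qquad|\bar F_t|\le C(h+e)/t.$$

Since $h^3=K^3\varepsilon/t$, (5.4) holds for large $K$.

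At $t=t_\varepsilon$ we have $\bar a\ge a_0+h_0/2$. Hence, for $b_0\le v\le a_0$ and small $\gamma$,

$$\ell_{\bar b}(v)-\ell_{b_0}(v)=\int_{\bar b}^{b_0}|f''(v')|(v-v')\,dv'\ge ch_0e\ge\gamma h_0e^2.$$

So $\bar F\ge\ell_{b_0}+\gamma h_0^2$ at that time. The error term in (5.5) is then $C(h_0/K)^{3/2}$, which is smaller than $\gamma h_0^2$ for large $K$. We conclude that $q\le\bar q$ for $t\ge t_\varepsilon$.

**Resulting estimates.** Write $d=v-b(t)$ and $Q_0=Q(v;a(t))$. For any fixed $t_0>0$ and $b_1>b_0$, the following bounds hold for $t_0\le t\le T$ and $b_1\le v\le a-\delta$:

$$\begin{aligned}
&|q-Q_0|\le C\delta(\delta+d_+),\qquad q_t\le0, &&\text{(5.6a)}\\
&|q_v-\partial_vQ_0|\le C\delta\quad\text{if }v\le u_*, &&\text{(5.6b)}\\
&q\le C\varepsilon/|d|,\quad|q_v|\le C\sqrt q\quad\text{if }d\le-\delta, &&\text{(5.6c)}\\
&q\asymp a-v,\quad|q_v|\le C\quad\text{if }v\ge u_*. &&\text{(5.6d)}
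\end{aligned}$$

The bounds on $q$ itself follow from $Q(v;m)\le q\le\bar q$ and $h\asymp\delta$. They hold on the larger range $b_0<v\le a-\delta/2$. In particular, $F$ is uniformly close to $f+Q_0$, whose slope is below $\sigma_*$. By (5.3), $F$ is therefore concave for $v\ge(b_0+b_1)/2$, and (5.2) gives $q_t\le0$.

Concavity places $F_v$ between its forward and backward difference quotients. The function $f+Q_0$ is $C^{1,1}$, and it is affine on $[b,a]$. Steps of length $c\max(\delta,d)$ give (5.6b), and steps of length $\delta/2$ give the derivative bound in (5.6d). Finally, $q>0$ and $q_{vv}\le C$, so Taylor's formula with step $\sqrt q$ gives the derivative bound in (5.6c).

### 5.2 The drift relative to the shock

Fix $t_0>0$, put $b_1=b(t_0/2)$, and use (5.6) on $[t_0/4,T]$. The process $r=X-z$ has drift

$$B(r,t)=f'\big(u^\varepsilon(z(t)+r,t)\big)-z'(t).$$

By (5.6b), $z'=F_v(u_*,t)=s+O(\delta)$. We claim that, for $t\ge t_0$,

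$$\begin{aligned}
&B\ge c &&(r\le0), &&\text{(5.7a)}\\
&\Big|B+\frac{2\varepsilon}{\varepsilon+r}\Big|\le \mathcal E(r):=C\delta+C\Big(\frac\varepsilon{\varepsilon+r}\Big)^{3/2} &&(0\le r\le\delta^2), &&\text{(5.7b)}\\
&B\ge c\sqrt r-C\delta &&(\delta^2\le r\le1). &&\text{(5.7c)}
\end{aligned}$$

The first bound follows from (A2). For the others, note that the level $v$ is located at $r(v,t)=\varepsilon\int_v^{u_*}dv'/q$.

Fix $N$ so large that $q\ge Q_0/2$ for $d\ge N\delta$ and $v\le u_*$. In this range, with $c_2=|f''(b)|/2$,

$$\frac1q=\frac1{c_2d^2}+O\Big(\frac1d+\frac\delta{d^3}\Big),\qquad s-f'(v)=2c_2d+O(d^2).$$

Integration gives

$$1+r/\varepsilon\asymp1/d,\qquad(s-f'(v))(1+r/\varepsilon)=2+O\big(\sqrt d+\delta/d\big).\tag{5.8}$$

This proves (5.7b) when $d\ge N\delta$. If $d<N\delta$, then $r\ge c\delta^2$. If moreover $d\le-\delta$, then (5.6c) gives $r\ge c(d^2-\delta^2)$. Thus $d<N\delta$ and $r\le\delta^2$ imply $|d|\le C\delta$, and both terms on the left of (5.7b) are $O(\delta)$.

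To prove (5.7c), we distinguish three cases.

- If $v<b_1$, then $B\ge c$.
- If $d\ge N\delta$ and $r\ge\delta^2$, then (5.8) gives $d\le C\delta$ and $r\le C\delta^2$, which suffices.
- Otherwise, choose $t'\in[t_0/4,t]$ with $v-b(t')=N\delta$. Then $r(v,t')\le C\delta^2$ and $t-t'\le C(|d|+\delta)$. On $[t',t]$, (5.6b) bounds $\partial_tr=F_v(v,\cdot)-F_v(u_*,\cdot)$ by $C(|d|+\delta)$. Hence $r\le C(|d|+\delta)^2$. Since $B\ge c|d|-C\delta$, (5.7c) follows.

Now start $X$ at $x\in(x_*,0)$ and take $t_0<t_x$. Let $S$ be the first time after $t_0$ at which $X=z$. By Lemma 3.1, (5.1) and (5.7a),

$$S\to t_x\quad\text{in probability}.\tag{5.9}$$

### 5.3 The cases $\theta=0$ and $\theta=\infty$

**Suppose that $\theta_\varepsilon\to0$.** If $\nu=0$, then (5.7b) gives $B<0$ at $r=\delta^{5/2}$, and the path cannot cross this level.

If $\nu>0$, then $\kappa>1$. Put $\bar B=-2\varepsilon/(\varepsilon+r)+\mathcal E$ and

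$$V(r)=\frac1\nu\int_0^{r_+}\!\!\int_0^{r_1}\exp\Big(-\frac1\nu\int_{r_2}^{r_1}\bar B\Big)dr_2\,dr_1.$$

Since $V'\ge0$, we have $\nu V''+BV'\le1$ for $r\le\delta^2$. By Itô's formula, the probability of reaching $\delta^2$ during $[S,T]$ is at most $T/V(\delta^2)$.

Note that $\int_0^{\delta^2}\mathcal E\le C\varepsilon$. Restricting the integral to $r_1\ge\delta^2/2$ and $r_2\le\varepsilon$ gives

$$V(\delta^2)\ge\tfrac12\kappa\,\delta^2(C\delta)^{-2\kappa}\ge c\,(C\delta)^{-2\eta}\ge c\,\theta_\varepsilon^{-1/2}\to\infty.$$

Hence $\tau=T$ in Lemma 3.1, and $p(x,0)\to p^0(x)$.

**Suppose that $\theta_\varepsilon\to\infty$.** Then $\kappa<1$. After enlarging the constant in $\mathcal E$, (5.7) gives $B\ge\underline B$ for $r\le1$. Here $\underline B=c$ for $r<0$, and

$$\underline B=c\sqrt r-\Big(\frac{2\varepsilon}{\varepsilon+r}+\mathcal E\Big)1_{r\le L\delta^2}\qquad(r\ge0)$$

with a fixed large $L$. For fixed $\rho\in(0,1)$, set

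$$V(r)=\frac1\nu\int_r^\rho\!\int_{-\infty}^{r_1}\exp\Big(-\frac1\nu\int_{r_2}^{r_1}\underline B\Big)dr_2\,dr_1.$$

Then $V\ge0$, $V'\le0$ and $\nu V''+BV'\le-1$ for $r\le\rho$. The mean time needed to go from $0$ to $\rho$, stopped at $T$, is thus at most $V(0)$.

For $0\le r_2\le r_1$, the integrand is bounded by

$$C\Big(\frac{\varepsilon+L\delta^2}{\varepsilon+\min(r_2,L\delta^2)}\Big)^{2\kappa}\exp\big(-c(r_1^{3/2}-r_2^{3/2})/\nu\big).$$

For $r_2<0$, it equals its value at $r_2=0$ times $e^{cr_2/\nu}$. The difference $r_1^{3/2}-r_2^{3/2}$ is at least $(r_1-r_2)^{3/2}$, and also at least $\sqrt{r_1}(r_1-r_2)$. The ranges $r_2<0$, $0\le r_2\le L\delta^2$ and $r_2>L\delta^2$ therefore contribute, in this order,

$$V(0)\le C\delta^{-2\kappa}\nu^{2/3}+C\nu^{-1/3}\varepsilon\,\delta^{-2\max(\kappa,3/4)}+C\sqrt\rho.$$

The first term is at most $C/\theta_\varepsilon$ if $\kappa\ge\frac12$. If $\kappa\le\frac12$, it equals $C\kappa^{-2\kappa/3}\nu^{2(1-\kappa)/3}\le C\nu^{1/3}$. Since $\nu\ge\varepsilon$, the second term is at most $C\max(1/\theta_\varepsilon,\sqrt\delta)$. Thus $V(0)\le C\sqrt\rho+o(1)$.

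By (5.9) and Markov's inequality, every limit law satisfies $\mathbb P(\tau>t_x+t')\le C\sqrt\rho/t'$ for all $t'>0$. Letting $\rho\to0$ gives $\tau=t_x$. Hence $p(x,0)\to p^\infty(x)$.

### 5.4 The critical case

Let $\theta_\varepsilon\to\theta\in(0,\infty)$, so that $\eta\to0$. By linearity, we may replace $p_T$ by a smooth, bounded, Lipschitz and nondecreasing function. Then $p$ is nondecreasing in $x$.

Put $P_\varepsilon(t)=p(z(t),t)$, and write $p=\hat p(u^\varepsilon,t)$ on the decreasing part of $u^\varepsilon$. The adjoint equation becomes

$$\kappa\varepsilon\,\hat p_t+(q^2\hat p_v)_v+\eta\,qq_v\hat p_v=0.\tag{5.10}$$

We estimate $\hat p$ inside the shock and just outside it, and then connect the two values by a weighted average.

**Inside the shock.** We claim that

$$|\hat p(v,t)-P_\varepsilon(t)|\le C(\delta/d)^{9/4}\qquad(d>0,\ v\le a-\delta,\ t\ge t_0).\tag{5.11}$$

We double the variables, in the manner of [13]. Let $R=r/\varepsilon$ and $\mathcal L_R=\kappa^{-1}\partial_R^2+B\partial_R$. For $R>0$,

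$$\mathcal L_RR^{5/2}=\tfrac52R^{1/2}\big(\tfrac3{2\kappa}+RB\big).$$

By (5.7a), (5.7b) and $\kappa\to1$, there is $c_0>0$ such that $\mathcal L_R|R|^{5/2}\le C-c|R|^{1/2}$ for all $R\le c_0/\delta$. On $\tilde R\le R\le c_0/\delta$, define

$$H=1+|R|^{5/2}+|\tilde R|^{5/2}+K_1\big(1-e^{-K_2(R-\tilde R)}\big).$$

Since $B$ is bounded, we can choose $K_2$ so that $\mathcal L_R+\mathcal L_{\tilde R}$ applied to the last term is at most $-K_1e^{-K_2(R-\tilde R)}$. For large $K_1$, it follows that $(\mathcal L_R+\mathcal L_{\tilde R})H\le0$.

The bounded function $p(z+\varepsilon R,t)-p(z+\varepsilon\tilde R,t)$ is annihilated by $\varepsilon\partial_t+\mathcal L_R+\mathcal L_{\tilde R}$. It is at most $C\delta^{5/2}H$ on $R=\tilde R$, on $R=c_0/\delta$, and at $t=T$. By the maximum principle, this bound holds throughout. Consequently,

$$|p(z+\varepsilon R,t)-P_\varepsilon(t)|\le C\delta^{5/2}(1+|R|)^{5/2}$$

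for all $R$, the case $R>c_0/\delta$ being trivial.

For $d\ge N\delta$ and $v\le u_*$, (5.11) now follows from (5.8). For $u_*\le v\le a-\delta$, it follows because (5.6d) gives $|R|\le C|\log\delta|$. For $0<d\le N\delta$, it follows from the boundedness of $p$.

**Outside the shock.** Fix a large $\Lambda$. From now on, $C$ is independent of $\Lambda$, and $o(1)$ refers to $\varepsilon\to0$ at fixed $\Lambda$. We claim that, uniformly for $t\in[t_0,T]$,

$$|\hat p(v,t)-g(t)|\le C\Lambda^{-3}+o(1)\qquad(-2\Lambda\delta\le d\le-\Lambda\delta).\tag{5.12}$$

Start $X$ at the level $v$ at time $t$. The process $U=u^\varepsilon(X,\cdot)$ has drift $(1+\kappa^{-1})qq_v/\varepsilon$ and quadratic variation rate $2q^2/(\kappa\varepsilon)$. As long as $|U-v|\le\Lambda\delta/2$,

$$b(t')-U_{t'}\ge\Lambda\delta/2+c(t'-t).$$

By (5.6c), the accumulated drift up to that exit is at most $C\delta\Lambda^{-1/2}$, and the quadratic variation is at most $C\delta^2/\Lambda$. By Doob's inequality, $|U-v|\le\Lambda\delta/2$ until time $T$ with probability at least $1-C\Lambda^{-3}$.

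On this event, $U_T=b(t)+o(1)$. By (3.1) and monotonicity, the inverse of $u^\varepsilon(\cdot,T)$ converges uniformly on $[b_1,u_*]$. Its limit is the continuous function equal to $\xi(\tau)$ at $b(\tau)$ and to $y(T)$ on $[b(T),u_*]$. Hence $X_T=\xi(t)+o(1)$, which proves (5.12).

**A weighted average.** Let $\zeta(v,t)$ equal $1$ on $[b-\Lambda\delta,a-2\delta]$, vanish outside $[b-2\Lambda\delta,a-\delta]$, and be affine in $v$ on the two remaining intervals. We call these intervals the lower and upper ramps. Define

$$k=(q+\delta^2)^\eta,\qquad M=\int k\zeta\,dv,\qquad\Pi=\frac1M\int k\zeta\hat p\,dv.$$

On the support of $\zeta$, the weight $k$ is bounded above and below, and by (5.6a) it is monotone in $t$. It tends to $1$ locally uniformly on $\{b<v<a\}$. For $d\le\Lambda\delta$, we have $q\le C\Lambda^2\delta^2$, and so

$$k=\theta+o(1)\qquad(d\le\Lambda\delta).\tag{5.13}$$

Together with (5.11), these properties give $M=a-b+o(1)$ and $\Pi=P_\varepsilon+o(1)$, uniformly in $t$.

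Using (5.10) and integrating by parts, we find

$$\begin{aligned}
M\Pi'={}&\int k\zeta_t(\hat p-\Pi)\,dv+\int k_t\zeta(\hat p-\Pi)\,dv\\
&+\frac1{\kappa\varepsilon}\int kq^2\zeta_v\hat p_v\,dv-\frac{\eta\delta^2}{\kappa\varepsilon}\int k\zeta\frac{qq_v}{q+\delta^2}\,\hat p_v\,dv\\
=:{}&I_1+I_2+I_3+I_4.
\end{aligned}$$

Because $\hat p$ is monotone, the integral of $|\hat p_v|$ over an interval equals the oscillation of $\hat p$ there. We estimate the four terms.

- *The term $I_1$.* On the lower ramp, $\zeta_t=-b'/(\Lambda\delta)$. The upper ramp contributes $o(1)$ by (5.11). By (5.12) and (5.13),
$$I_1=\theta b'(\Pi-g)+O(\Lambda^{-3})+o(1).$$
- *The term $I_2$.* Fix $v$. Over the times when $d\le\Lambda\delta$, the variation of $k$ is $o(1)$, by monotonicity and (5.13). Over the remaining times it is bounded, and (5.11) applies. Hence
$$\int_{t_0}^T|I_2|\,dt\le C\Lambda^{-9/4}+o(1).$$
- *The term $I_3$.* By (5.6c), the lower ramp contributes at most $C\varepsilon/(\Lambda\delta)^3=C\Lambda^{-3}$. By (5.6d) and (5.11), the upper ramp contributes at most $C\varepsilon^{-1}\delta\cdot\delta^{9/4}=C\delta^{1/4}$.
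- *The term $I_4$.* By (5.6), $|q_v|\le C(\delta+d_+)$. By (5.11),
$$\int_b^{a-\delta}d\,|\hat p_v|\,dv=\int_b^{a-\delta}|\hat p(v,t)-\hat p(a-\delta,t)|\,dv\le C\delta.$$
Therefore $|I_4|\le C|\eta|\delta^3/\varepsilon=o(1)$.

Dividing by $M$, we obtain

$$\|\Pi'-\theta\omega(\Pi-g)\|_{L^1(t_0,T)}\le C\Lambda^{-9/4}+o(1),\qquad\Pi(T)=g(T)+o(1).$$

Apply Gronwall's inequality, let $\varepsilon\to0$, and then let $\Lambda\to\infty$. This shows that $P_\varepsilon\to P^\theta$ uniformly on $[t_0,T]$. The strong Markov property and (5.9) give $p(x,0)\to P^\theta(t_x)$ for $x\in(x_*,0)$.

In all three cases, the remaining points $x\ne0$ are covered by Lemma 3.1. We have proved the first part of our main result. The second part follows from Proposition 2.2 by passing to subsequences along which $\theta_\varepsilon$ converges in $[0,\infty]$.

**Theorem 5.1** *Let $f\in C^\infty(\mathbb R)$ be neither convex nor concave. After reflecting $x$ if necessary, let $u_0$ and $T$ be as in Sect. 2. Let $p$ solve (1.2) with terminal datum $p_T$, where $\nu=\nu(\varepsilon)\ge0$ tends to zero with $\varepsilon$.*

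(i) *If $\theta_\varepsilon\to\theta\in[0,\infty]$, then $p(x,0)\to p^\theta(x)$ for every $x\ne0$, and hence in $L^r_{\rm loc}$ for $1\le r<\infty$.*

(ii) *Suppose that $p_T$ is not constant on $[y(T),s(0)T]$. Then $p(\cdot,0)\to\nabla J(u_0)$ in $L^1_{\rm loc}$ if and only if*

$$\frac\nu\varepsilon=1+o\Big(\frac1{|\log\varepsilon|}\Big).$$

*Remark 5.1* Every member of the family (2.5) occurs. The choice $\nu=\varepsilon(1+\mu/|\log\varepsilon|)$ with $\mu\in\mathbb R$ gives $\theta=e^{2\mu/3}$. A fixed ratio $\nu/\varepsilon<1$ gives $\theta=0$, and a fixed ratio $\nu/\varepsilon>1$ gives $\theta=\infty$.

*Remark 5.2* The condition in (ii) is necessary for any convergence theorem for (1.2) that covers such a flux, all data with $(u_0)_x\le K$, and all functionals (1.1a). Its sufficiency is proved here only for the data (2.3). The threshold itself concerns the parabolic model. For difference schemes, we have determined the limit only in the setting of Theorem 4.1.
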